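# Whittle Index based Q-Learning with ε-Greedy Exploration and Function Approximation: Random Limits and Perpetual Oscillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Whittle index based Q-learning adjusts a subsidy until the two actions are tied in a reference state. If its data come from the ε-greedy policy of the current Q-function, the algorithm therefore steers itself onto a discontinuity of its own sampling rule. Existing analyses with function approximation fix the sampling law and measure the distance to one deterministic root. This paper studies the ε-greedy algorithm itself, with linear or two-layer ReLU approximation, Markovian observations, Gaussian reward noise and no projection. The root is replaced by an arc of equilibria. Almost surely the iterates do not converge to the repelling part of this arc. On the attracting part, the index converges faster than $k^{-1/2}$, where $k$ is the number of iterations, and this speed forces its limit to have a density. For a class of scalar approximations we prove a global dichotomy: the index either freezes at a random point of an explicit interval or sweeps that interval forever.

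## 1 Introduction

In a restless multi-armed bandit (RMAB), a decision maker repeatedly activates a subset of arms, each of which is a Markov decision process with two actions. The Whittle index policy [20] ranks the arms by the subsidy that makes resting and activating equally attractive. When the model is unknown, this subsidy must be learned.

Three lines of work provide guarantees. First, `Q-Whittle` [2] couples tabular Q-learning with a slow subsidy update, forming a convergent two-timescale stochastic approximation (2TSA). Second, `Q-Whittle-LFA` [22] and the `Neural-Q-Whittle` algorithm of Xiong and Li [21] add linear and ReLU approximation. For the latter, [21] gives an $O(k^{-2/3})$ mean-square bound up to approximation error. Third, general nonlinear 2TSA theory has since reached the rate $O(1/k)$ [5, 13, 19].

All these rates refer to a single deterministic root. However, Algorithm 1 of [21] samples with the ε-greedy policy, while its analysis fixes the sampling policy. In ordinary Q-learning, this simplification is harmless near a limit with unique greedy actions, since the policy is locally constant there. A Whittle index is *defined* by a tie, so its learning target always lies where the policy jumps. This leads to the following question.

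> *Which index does Whittle index based Q-learning with function approximation learn when it is run with its own ε-greedy policy?*

We show that in general it learns no deterministic index. Our contributions are as follows.

- We identify the possible limits as an arc, indexed by the proportion of time for which each action is greedy in the reference state. The arc is a point in the tabular case. For generic linear features and rewards, it is nondegenerate as soon as one dimension is missing.
- In any dimension, we rule out convergence to the repelling part of the arc. On the attracting part, the index converges faster than $k^{-1/2}$ and its limit is absolutely continuous, even from a deterministic initialization. The key step deduces the density from the rate.
- For a class of scalar approximations, we determine the global behavior. On an explicit arm with index $-1$, the learned index has a density with support $[-3,-1/3]$. After changing the sign of the reward, it oscillates forever between $1/3$ and $3$.

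## 2 Preliminaries

**Whittle Index.** An arm has a finite state space $\mathcal S$, actions $0$ (passive) and $1$ (active), kernel $P$ and reward $r$. For a subsidy $\lambda$, the average-reward Bellman equation is

$$Q(x,a)+I(Q)=r(x,a)+(1-a)\lambda+\sum_{x'}P(x'|x,a)\max_{a'}Q(x',a'),$$

where $I(Q)$ is the mean of the entries of $Q$. For an indexable arm, the Whittle index of a state $s$ is the subsidy at which $Q(s,1)=Q(s,0)$. We fix this reference state $s$ throughout.

**Function Approximation.** We consider linear functions $Q_\theta(x,a)=\psi(x,a)^\top\theta$ and the network of [21],

$$Q_\theta(x,a)=\frac1{\sqrt m}\sum_{j=1}^m b_j\big(w_j^\top\phi(x,a)\big)^+,\qquad \theta=(w_1,\dots,w_m),$$

with fixed $b_j\in\{-1,1\}$. The ReLU derivative at zero is taken to be zero. The linear case includes the linearized network of [21].

## 3 ε-Greedy Q-Learning for Whittle Index

Fix $\epsilon\in(0,1)$. In state $S_k$, the action $A_k$ is the greedy action of $Q_{\theta_k}$ with probability $1-\epsilon/2$, and the other action otherwise. Ties are resolved in favor of action $0$. The updates are

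$$
\begin{aligned}
\Delta_k&=r(S_k,A_k)+\sigma\xi_k+(1-A_k)\lambda_k+\max_aQ_{\theta_k}(S_{k+1},a)-I(Q_{\theta_k})-Q_{\theta_k}(S_k,A_k),\\
\theta_{k+1}&=\theta_k+\alpha_k\Delta_k\nabla_\theta Q_{\theta_k}(S_k,A_k),\\
\lambda_{k+1}&=\lambda_k+\eta_kz_k,\qquad z_k:=Q_{\theta_k}(s,1)-Q_{\theta_k}(s,0).
\end{aligned}\tag{1}
$$

This is the recursion of [21] with noisy rewards. Write $y_k=(\theta_k,\lambda_k)$, and let $\mathcal F_k$ be the history before $A_k$ is drawn. The initial condition is arbitrary and deterministic.

**Assumption 1.** The arm is irreducible under uniformly random actions. The $\xi_k$ are independent standard Gaussians, and $\sigma>0$. The step sizes are $\alpha_k=\alpha_0(k+1)^{-\rho_1}$ and $\eta_k=\eta_0(k+1)^{-\rho_2}$, where

$$\tfrac12<\rho_1<\rho_2\le1,\qquad \rho:=\rho_1+\rho_2-1>\tfrac12 .$$

**Remark 1.** Every $\rho_1\in(1/2,1)$ is allowed when $\rho_2=1$. The slow steps in [21] are summable, which alone can freeze the index. Here $\sum_k\eta_k=\infty$, so freezing has a different cause. Table 1 compares the settings.

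*Table 1: Settings of the closest analyses.*

| Work | Sampling analyzed | Approximation | Index update |
|---|---|---|---|
| `Q-Whittle-LFA` [22] | fixed law, i.i.d. | linear | yes |
| `Neural-Q-Whittle` [21] | fixed policy, Markovian | ReLU | yes |
| Linear DQN [11] | ε-greedy, idealized replay | linear | no |
| This work | ε-greedy, Markovian | linear or ReLU | yes |

## 4 Analysis of the Learned Index

### 4.1 A Switched 2TSA Formulation

Classify parameters by their ReLU activation pattern and their greedy actions at the states $x\ne s$. A *region* $\Theta$ is the interior of one of these finitely many classes. Fix a region, and let

$$E=\{y_k\text{ converges to some }y_\infty=(\theta_\infty,\lambda_\infty)\text{ with }\theta_\infty\in\Theta\}.$$

Within a class, $Q_\theta(x,a)=\psi(x,a)^\top\theta$ exactly, for fixed vectors $\psi(x,a)$. Only the component of $\theta$ in their span moves or affects $Q_\theta$. We identify this span with $\mathbb R^D$, and let $\Psi$ be the resulting $2|\mathcal S|\times D$ feature matrix.

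The *local recursion* is (1) with these features and with the greedy actions at $x\ne s$ held fixed, both in the policy and in the maximum. On $E$, the algorithm follows the local recursion from some time on.

Put $c=\psi(s,1)-\psi(s,0)$, so that $z_k=c^\top\theta_k$. The *mode* $i_k=\mathbf 1\{z_k>0\}$ selects one of two policies $\pi_0,\pi_1$, which differ only at $s$. Let $\mu_i$ be the stationary state-action law of $\pi_i$, and put $\Xi_i=\operatorname{diag}(\mu_i)$. Let $\delta(y)$ be the vector of mean TD errors of the local recursion at $y$, indexed by $(x,a)$. The two mean fields are

$$H_i(y)=\Psi^\top\Xi_i\,\delta(y).$$

They are Lipschitz. On the closed half-space of mode $i$, they have the form

$$H_i(y)=-B_i\theta+\lambda q_i+\Psi^\top\Xi_ir .$$

For $p\in[0,1]$, put $H_p=pH_1+(1-p)H_0$, and define $\mu_p,\Xi_p,B_p$ likewise. Each $\mu_p$ is the stationary law of a fixed policy. We assume, as fixed-policy analyses do, that each such policy has a unique root.

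**Assumption 2.** For every $p\in[0,1]$, the linear system $c^\top\theta=0$, $H_p(\theta,\lambda)=0$ has a unique solution $\bar y(p)=(\bar\theta(p),\bar\lambda(p))$.

We call $\{\bar y(p):0\le p\le1\}$ the *arc*. Define $\kappa(p)=c^\top(H_1-H_0)(\bar y(p))$. The drifts of $z$ in the two modes are then

$$c^\top H_1(\bar y(p))=(1-p)\kappa(p),\qquad c^\top H_0(\bar y(p))=-p\,\kappa(p).\tag{2}$$

Accordingly, the *attracting* and *repelling* parts of the arc are

$$\mathcal A=\{\bar y(p):0<p<1,\ \kappa(p)<0\},\qquad \mathcal R=\{\bar y(p):0<p<1,\ \kappa(p)>0\}.$$

**Definition 1.** Mode $i$ is *stable* if $-B_i$ is Hurwitz and $g_i:=-c^\top B_i^{-1}q_i>0$. When $\rho_2=1$, we also require $\eta_0g_i>1$.

The first two conditions say that the fast and slow dynamics are stable if the mode is held fixed.

### 4.2 Main Results

Assumptions 1 and 2 are in force throughout.

**Theorem 1.**

1. *Almost surely on $E$, the limit $y_\infty$ lies on the arc and not in $\mathcal R$.*
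2. *Almost surely on $E\cap\{y_\infty\in\mathcal A\}$,*
$$z_k=O(\alpha_k\log^2k),\qquad \lambda_k-\lambda_\infty=O(k^{-\rho}\log^2k).$$
3. *On this event the law of $\lambda_\infty$ is absolutely continuous: for every Lebesgue null Borel set $\mathcal Z$,*
$$\mathbb P(E,\ y_\infty\in\mathcal A,\ \lambda_\infty\in\mathcal Z)=0 .$$
4. *Let mode $i$ be stable. If $\kappa(i)>0$, or if $\kappa(i)<0$ and $\bar\lambda'(i)<0$, then $\mathbb P(E,\ y_\infty=\bar y(i))=0$.*

Suppose in particular that both modes are stable. If $\kappa>0$ on $[0,1]$, then $\mathbb P(E)=0$. If $\kappa<0$ and $\bar\lambda'<0$ on $[0,1]$, then no value of the index is reached on $E$ with positive probability.

The next theorem shows that random limits do occur. Near a point of $\mathcal A$, put

$$v(y)=(H_1-H_0)(y),\qquad \Pi(y)=\mathrm{Id}-\frac{v(y)c^\top}{c^\top v(y)},\qquad J(p)=-\Pi(\bar y(p))B_p\big|_{c^\perp}.$$

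The map $J(p)$ linearizes the motion along the tie.

**Theorem 2.** *Let $0<p<1$ and $\kappa(p)<0$, and let $J(p)$ be Hurwitz, which is vacuous if $D=1$. Suppose $\bar\theta(p)$ is represented by a parameter $\theta^\circ\in\Theta$. For every neighborhood $U$ of $(\theta^\circ,\bar\lambda(p))$, there are a neighborhood $U'$ and a constant $C$ such that*

$$\mathbb P(E,\ y_\infty\in\mathcal A\cap U\mid\mathcal F_k)\ge1-C/k\qquad\text{on }\{y_k\in U'\}.$$

*The values $\bar\lambda(p)$ satisfying these conditions form an open set. For linear features, from every initial condition, they all belong to the support of the law in Theorem 1(3).*

In that last case, Fatou's lemma gives $\liminf_k\mathbb E|\lambda_k-\lambda^*|^2>0$ for *every* number $\lambda^*$. Redefining the target cannot produce a vanishing error bound.

**Theorem 3.** *Consider linear features with $D=1$ and $\psi(x,0)=\psi(x,1)$ for $x\neq s$. Suppose both modes are stable, which implies Assumption 2. From every initial condition:*

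1. *If $\bar\lambda(1)<\bar\lambda(0)$, then almost surely $\lambda_k$ converges at rate $O(k^{-\rho}\log^2k)$. Its limit has a density, and its law has support $[\bar\lambda(1),\bar\lambda(0)]$.*
2. *If $\bar\lambda(0)<\bar\lambda(1)$, then almost surely $\liminf_k\lambda_k=\bar\lambda(0)$ and $\limsup_k\lambda_k=\bar\lambda(1)$.*

Finally, these phenomena do not require special rewards or a large approximation error.

**Proposition 1.**

1. *If $D=2|\mathcal S|$, the arc is a point and $\kappa\equiv0$. In general, either $\kappa\equiv0$ or $\kappa$ has at most $D$ zeros.*
2. *Fix $p$. Then $\kappa(p)\neq0$ for almost every reward $r$, unless*
$$(\Xi_1-\Xi_0)\Psi c\in\operatorname{range}(\Xi_p\Psi).\tag{3}$$
*If $D<2|\mathcal S|$, only a null set of matrices $\Psi$ satisfies (3).*
3. *Suppose $[\Xi_0\Psi\ \ \Xi_1\Psi]$ has rank $2D$, and for some $p\in(0,1)$ we have $\theta^\top B_p\theta>0$ on $c^\perp\setminus\{0\}$. Let $r^\circ$ be a reward for which some $y^\circ=(\theta^\circ,\lambda^\circ)$, with $\theta^\circ\in\Theta\cap c^\perp$, satisfies $\delta(y^\circ)=0$. Every neighborhood of $r^\circ$ contains a nonempty open set of rewards to which Theorem 2 applies.*

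Thus, generically when $D<2|\mathcal S|$, the law of $\lambda_\infty$ on $E$ is absolutely continuous outside at most $D+2$ explicit values.

**Remark 2.** Differential inclusion methods [4, 11] locate the limit sets of discontinuous recursions. Here every point of the arc, attracting or repelling, is an equilibrium of the inclusion. Theorem 1 goes further by excluding limits, giving a rate and describing the law of the limit. It also identifies the cause. If the action at $s$ is drawn by a fair coin, the switching disappears and the mean field is a single $H_p$ with a single root.

### 4.3 Proof Sketch

The lemmas concern the local recursion, started at any time from any state. Positive constants $C$ and $\gamma$ may change from line to line.

#### 4.3.1 Step 1: Averaging Across the Discontinuity

The policy can switch every few steps, so the chain need not mix between switches. We use instead the fact that the two policies differ at only one state. Put $X_k=(S_k,A_k,S_{k+1})$ and $\psi_k=\psi(S_k,A_k)$, and write

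$$\Delta_k\psi_k=h(X_k,y_k)+\sigma\xi_k\psi_k,\qquad \ell_k^j=\frac{\mathbf 1\{S_k=s,\ i_k=j\}}{\mu_j(s)},$$

where $\mu_j(s)$ is the state marginal. The function $h$ is Lipschitz in $y$.

**Lemma 1.** *Let $\{i,j\}=\{0,1\}$. There is a function $\hat h_i(x,y)$, Lipschitz in $y$, such that for every $\mathcal F_k$-measurable $y$,*

$$h(X_k,y)+\sigma\xi_k\psi_k=H_i(y)+\ell_k^j(H_j-H_i)(y)+m_k(y)+\hat h_i(S_k,y)-\hat h_i(S_{k+1},y).\tag{4}$$

*Here $m_k(y)$ is a conditionally sub-Gaussian martingale difference of scale $C(1+|y|)$. It is the sum of $\sigma\xi_k\psi_k$ and a term not involving $\xi_k$.*

Put $k^+=k+\lceil\log^2k\rceil$, $\tau_k=\alpha_k(k^+-k)$ and $\nu_k=(\log k)^{-1/2}$.

**Lemma 2.** *For large $k$, with conditional probability at least $1-Ck^{-2}$ given $\mathcal F_k$,*

$$\max_{k\le j\le k^+}|y_j-y_k|\le C\tau_k(1+|y_k|),\qquad |\theta_{k^+}-\theta_k-\tau_kH_p(y_k)|\le C\nu_k\tau_k(1+|y_k|)$$

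*for some random $p\in[0,1]$. If the mode is $i$ throughout $[k,k^+)$, then $p=i$.*

Call such a block *good*. Almost surely all late blocks are good. Given a large $k_0$, set $k_{n+1}=k_n^+$ and write $Y_n,Z_n,\Lambda_n,t_n$ for $y,z,\lambda,\tau$ at time $k_n$. Then $t_n\to0$, $t_{n+1}/t_n\to1$ and $\sum_nt_n=\infty$.

#### 4.3.2 Step 2: Confinement and Escape

**Lemma 3.** *Fix $R,\gamma>0$, and let $k_0$ be large. Suppose that for $0\le n<n_1\le\infty$ the blocks are good, $|Y_n|\le R$ and $c^\top H_1(Y_n)\le-\gamma$. Then*

$$Z_n\le Ct_n+\Big(Z_0-\frac\gamma4\sum_{j<n}t_j\Big)^+\qquad(n\le n_1).$$

*Moreover, $\sum_{k_0\le k<k_{n_1}}\eta_kz_k^+=o(1)$ as $k_0\to\infty$, uniformly in $n_1$. The same holds for $-z$ if instead $c^\top H_0(Y_n)\ge\gamma$.*

**Lemma 4.** *If $c^\top H_1(y^\circ)>0$, there is an open ball $U$ around $y^\circ$ such that, almost surely, $y_k\in U$ eventually implies $z_k<0$ eventually. If $c^\top H_0(y^\circ)<0$, the same holds with $z_k>0$.*

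#### 4.3.3 Step 3: From Fast Convergence to a Density

A change of size $o(k^{-1/2})$ in the subsidy cannot be detected from $k$ noisy TD errors. An index that settles faster than this therefore cannot be settling at a prescribed value.

**Lemma 5.** *Fix $\gamma>0$. Let $\mathcal E$ be the event that $\lambda_k$ converges and $\lambda_k-\lambda_\infty=O(k^{-1/2-3\gamma})$. Then $\mathbb P(\mathcal E,\lambda_\infty\in\mathcal Z)=0$ for every null Borel set $\mathcal Z$.*

These lemmas yield parts 1–3 of Theorem 1. At an endpoint of the arc, one drift in (2) vanishes. There the gap can only be very slightly negative (or positive), so the index must approach its limit almost monotonically. Appendix C shows that this is incompatible with the noise.

## 5 An Explicit Example

Take one state with $r(s,0)=0$ and $r(s,1)=r$, so the Whittle index is $r$. Let $\psi(s,1)=1/2$, $\psi(s,0)=-1/2$ and $\epsilon=1/2$. Use $\alpha_k=(k+1)^{-2/3}$ and $\eta_k=2/(k+1)$. Then $z=\theta$ and

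$$H_1=\tfrac18(3r-\lambda-\theta),\qquad H_0=\tfrac18(r-3\lambda-\theta).$$

Both modes are stable, with $g_1=1$ and $g_0=3$. The endpoints are $\bar\lambda(1)=3r$ and $\bar\lambda(0)=r/3$.

**Freezing.** If $r=-1$, the index converges at rate $O(k^{-2/3}\log^2k)$. Its limit has a density with support $[-3,-1/3]$.

**Oscillation.** If $r=1$, its lower and upper limits are almost surely $1/3$ and $3$.

**Fixed sampling.** With a fair coin, the root is $\bar\lambda(1/2)=r$, the exact index. In this example the entire error is therefore due to ε-greedy sampling.

## 6 Conclusion

We showed that ε-greedy Whittle index learning with function approximation can converge very quickly to a continuously distributed value, or oscillate forever, although each of its two modes is stable. Rapid settling of a single run is thus no evidence that a reproducible index has been found.

Theorem 3 is global but scalar. In higher dimensions, our results leave open convergence to zeros of $\kappa$, to endpoints outside Theorem 1(4), and to boundaries of regions. Our proof of absolute continuity also uses the reward noise and the condition $\rho>1/2$.

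## A Related Work

**Q-Learning with Adaptive Exploration.** Chattering and the failure of projected fixed points go back to [6, 12]. Stability under optimistic training is studied in [17], and multiple solutions of the projected Bellman equation in [15, 16]. The closest work is [11], which finds sliding-mode attractors and run-dependent limits in linear DQN under idealized replay. In that setting a tie at the limit is one possibility among others. Here the slow recursion imposes the tie and the subsidy adds an unknown, which produces a continuum of equilibria.

**Two-Timescale Stochastic Approximation.** The rates in [5, 8, 13, 19] concern continuous mean fields with an isolated root. Our sliding field is Filippov's [9]. Sticking and hunting under integral control with friction are deterministic analogues of our two regimes [1].

**Proof Techniques.** Lemma 1 uses the Poisson equation method [3]. Lemma 4 follows the usual pattern for avoidance of unstable points, namely a uniform escape probability followed by a zero-one law [18]. Lemma 5 combines the idea behind Le Cam's superefficiency theorem [14] with the approximation-and-smoothing approach to densities of [7, 10].

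## B Proofs of the Lemmas

### B.1 Proof of Lemma 1

Let $\chi$ be a function of a transition, and let $\mu_i(\chi)$ be its stationary mean under $\pi_i$. By irreducibility, the Poisson equation under $\pi_i$ has a solution $\hat\chi$ depending linearly on $\chi$. Thus

$$\mathbb E[\chi(X_k)+\hat\chi(S_{k+1})\mid\mathcal F_k]-\hat\chi(S_k)$$

equals $\mu_i(\chi)$ unless $S_k=s$ and $i_k=j$. In that case it equals $\mu_i(\chi)+d$ for some constant $d$.

Averaging under the stationary chain of $\pi_j$ gives $\mu_j(\chi)=\mu_i(\chi)+\mu_j(s)d$. The displayed expression therefore always equals

$$\mu_i(\chi)+\ell_k^j\big(\mu_j(\chi)-\mu_i(\chi)\big).\tag{5}$$

Take $\chi=h(\cdot,y)$, and let $m_k(y)$ be $h(X_k,y)+\sigma\xi_k\psi_k+\hat h_i(S_{k+1},y)$ minus its conditional mean. ∎

### B.2 Proof of Lemma 2

Put $N=k^+-k$, and let $L^j$ be the sum of $\ell^j$ over the block. Sum (4) over the block with $i=1$ and $y=y_k$. Do the same with the identity given by (5) for $\chi=\mathbf 1\{x=s\}$.

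By the sub-Gaussian Azuma inequality, outside conditional probability $Ck^{-2}$ the two martingale sums are at most $CN^{3/4}(1+|y_k|)$ and $CN^{3/4}$ in absolute value. We may also require $\sum_{k\le j<k^+}|\xi_j|\le2N$. The second identity becomes

$$\mu_0(s)L^0+\mu_1(s)L^1=N\mu_1(s)+L^0(\mu_0(s)-\mu_1(s))+O(N^{3/4}).$$

Hence $L^0+L^1=N+O(N^{3/4})$. With $p=L^1/(L^0+L^1)$, the first identity gives

$$\sum_{k\le j<k^+}\big(h(X_j,y_k)+\sigma\xi_j\psi_j\big)=NH_p(y_k)+O(N^{3/4})(1+|y_k|).$$

Since $|y_{j+1}-y_j|\le C\alpha_j(1+|y_j|+|\xi_j|)$, Gronwall's inequality gives the first assertion. Replacing $y_j$ by $y_k$ in $h$, and $\alpha_j$ by $\alpha_k$, costs at most $C\tau_k(\tau_k+N/k)(1+|y_k|)$. This gives the second assertion. If the mode is constantly $i$, then $L^{1-i}=0$ and $p=i$. ∎

### B.3 Proof of Lemma 3

Choose $C_0$ so that $|z_k-Z_n|\le C_0t_n$ for $k_n\le k\le k_{n+1}$. Put $W_n=(Z_n-3C_0t_n)^+$.

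If $Z_n\le C_0t_n$, then $Z_{n+1}\le2C_0t_n$, so $W_{n+1}=0$. Otherwise the whole block is in mode 1, and $Z_{n+1}\le Z_n-\gamma t_n/2$. For large $k_0$ we also have $3C_0|t_{n+1}-t_n|\le\gamma t_n/4$. In both cases,

$$W_{n+1}\le(W_n-\gamma t_n/4)^+ .$$

This proves the first assertion and shows that $\sum_nt_nW_n\le C$. Consequently,

$$\sum_{k_0\le k<k_{n_1}}\eta_kz_k^+\le C\sum_{k\ge k_0}\eta_k\alpha_k\log^2k+C\frac{\eta_{k_0}}{\alpha_{k_0}}=o(1).$$

The other case is symmetric. ∎

### B.4 Proof of Lemma 4

Put $3\gamma=c^\top H_1(y^\circ)$. Choose $U$ so that $|c^\top(h(X,y)-h(X,y^\circ))|\le\gamma$ for all $X$ and all $y\in U$.

Suppose $y_n\in U$ and $z_n\ge0$. Consider an auxiliary run that draws all actions from $\pi_1$ from time $n$ on. Put $\zeta_j=c^\top(h(X_j,y^\circ)+\sigma\xi_j\psi_j)$. By the strong law, there is $L$, independent of $n$ and $S_n$, such that with probability at least $1/2$,

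$$\sum_{n\le j<n+t}(\zeta_j-2\gamma)\ge-L\qquad\text{for all }t.$$

On this event, summation by parts gives, up to the exit from $U$,

$$z_{n+t}\ge-L\alpha_n+\gamma\sum_{n\le j<n+t}\alpha_j .$$

Since $\alpha_{n+t}\ge\alpha_n/(t+1)$, the right side is positive for all $t\ge t_0$, with $t_0$ independent of $n$. It also tends to infinity. The auxiliary run therefore leaves $U$, and has $z>0$ from time $n+t_0$ until it does so.

On this event, the likelihood ratio of the true run to the auxiliary run, up to the exit, is at least $(\epsilon/2)^{t_0}$. The true run thus exits with conditional probability at least $(\epsilon/2)^{t_0}/2$.

Let $G=\{y_k\in U\text{ for all }k\ge n_0\}$. Lévy's zero-one law gives $\mathbb P(G\mid\mathcal F_n)\to1$ on $G$. Hence $z_n\ge0$ occurs only finitely often on $G$. Take the union over $n_0$. The other case is symmetric. ∎

### B.5 Proof of Lemma 5

**Shifting the subsidy.** Start at time $n$ from $(\theta_n,\lambda_n,S_n)=(\theta,u,x)$. Let $\mathbb P_u$ be the law of the *data* $(A_k,S_{k+1},\Delta_k)_{k\ge n}$. Both $\theta_k$ and

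$$V_k:=\lambda_k-u=\sum_{n\le j<k}\eta_jz_j$$

are functions of the data before time $k$, and these functions do not depend on $u$.

Given the earlier data, the law of $(A_k,S_{k+1})$ therefore does not depend on $u$. Given these two variables as well, $\Delta_k$ is Gaussian with variance $\sigma^2$, and its mean depends on $u$ only through $(1-A_k)u$. For the data before time $T$, the relative entropy between $\mathbb P_u$ and $\mathbb P_{u-t}$ is thus at most $Tt^2/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $\sqrt T|t|/\sigma$.

Now draw $u$ from a standard Gaussian law, and write $\bar{\mathbb P},\bar{\mathbb E}$ for the mixture. Let $n\le k\le T$, let $G$ be determined by the data before time $T$, and let $0\le\varphi\le1$ be Borel. Substituting $u-t$ for $u$ in the mixture gives

$$\big|\bar{\mathbb E}[\mathbf 1_G\varphi(\lambda_k+t)]-\bar{\mathbb E}[\mathbf 1_G\varphi(\lambda_k)]\big|\le C\sqrt T|t|.\tag{6}$$

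**Passing to the limit.** Put $T_j=2^j$ and $\beta_j=T_j^{-1/2-\gamma}$. Fix $j_0$ with $T_{j_0}\ge n$, and set

$$G_j=\{|V_{T_{l+1}}-V_{T_l}|\le T_l^{-1/2-2\gamma}\text{ for all }j_0\le l<j\},\qquad G_\infty=\bigcap_jG_j.$$

Let $\varphi$ be the indicator of an open set $O\supset\mathcal Z$ of finite measure $|O|$. Define

$$\varphi_j(\lambda)=\frac1{\beta_j}\int_0^{\beta_j}\varphi(\lambda+t)\,dt,\qquad a_j=\bar{\mathbb E}[\mathbf 1_{G_j}\varphi(\lambda_{T_j})].$$

The function $\varphi_j$ is $1/\beta_j$-Lipschitz and is bounded by $|O|/\beta_j$. By (6) with $T=T_{j+1}$, exchanging $\varphi$ and $\varphi_j$ costs at most $CT_j^{-\gamma}$.

In $a_{j+1}$, replace $\varphi$ by $\varphi_j$, then $\lambda_{T_{j+1}}$ by $\lambda_{T_j}$, and then $\varphi_j$ by $\varphi$. Each replacement costs at most $CT_j^{-\gamma}$. Since $G_{j+1}\subset G_j$, we obtain

$$a_{j+1}\le a_j+CT_j^{-\gamma},\qquad a_j\le|O|/\beta_j+CT_j^{-\gamma}.$$

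As $O$ is open, Fatou's lemma gives, for every $j\ge j_0$,

$$\bar{\mathbb P}(G_\infty,\lambda_\infty\in\mathcal Z)\le\liminf_la_l\le|O|/\beta_j+CT_j^{-\gamma}.$$

Let $|O|\to0$ and then $j\to\infty$. The event $\mathcal E$ is contained in the union over $j_0$ of the events $G_\infty$. Thus, for every $n,\theta,x$,

$$\Phi_n(\theta,u,x):=\mathbb P_u(\mathcal E,\lambda_\infty\in\mathcal Z)=0\quad\text{for almost every }u.\tag{7}$$

**Removing the random initialization.** Assumption 2 implies $c\ne0$, so $c^\top\psi(s,a)\ne0$ for some $a$. Start from any deterministic state. Fix a state-action path up to time $n$ that visits $(s,a)$ at two times $i<j<n$.

On this path, the vector of TD errors has an absolutely continuous law, and $(\theta_n,\lambda_n)$ is an affine function of that vector. Add $t/\alpha_i$ to its coordinate $\Delta_i$ and subtract $t/\alpha_j$ from $\Delta_j$. This leaves $\theta_n$ unchanged and shifts $\lambda_n$ by

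$$t\,c^\top\psi(s,a)\sum_{i<l\le j}\eta_l .$$

Fubini's theorem along this direction, together with (7), shows that $\Phi_n(\theta_n,\lambda_n,S_n)=0$ almost surely on the path.

By the Markov property, $\mathbb P(\mathcal E,\lambda_\infty\in\mathcal Z)$ is at most the probability of fewer than two visits to $(s,a)$ before time $n$. This tends to zero, because the arm is irreducible and every action has probability at least $\epsilon/2$. ∎

## C Proof of Theorem 1

On $E$, the algorithm follows the local recursion from one of countably many times onward. By the Markov property, it suffices to treat the local recursion from an arbitrary starting time and state.

### C.1 Parts 1–3

Suppose $y_k\to y_\infty$. Since $\sum_k\eta_k=\infty$, we have $c^\top\theta_\infty=0$.

If the segment $\{H_p(y_\infty):0\le p\le1\}$ avoided zero, some vector $w$ would satisfy $w^\top H_p(y_\infty)\ge1$ for all $p$. Lemma 2 would then give $w^\top\theta_{k_n}\to\infty$. Hence $y_\infty$ lies on the arc.

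At a point of $\mathcal R$, both cases of Lemma 4 apply, by (2). Such a point has a neighborhood in which the iterates almost surely do not eventually remain. Countably many of these neighborhoods cover $\mathcal R$, which proves part 1.

If $y_\infty\in\mathcal A$, both cases of Lemma 3 apply to all late blocks. Thus $z_k=O(\alpha_k\log^2k)$. Summing $\eta_j|z_j|$ over $j\ge k$ proves part 2. Since $\rho>1/2$, Lemma 5 proves part 3.

### C.2 Part 4

Take $i=1$, and abbreviate $B_1,q_1,g_1,\ell_k^0$ to $B,q,g,\ell_k$. Put $u_k=\bar\lambda(1)-\lambda_k$ and $w^\top=c^\top B^{-1}$.

Let $m_k$ be the martingale difference in (4), evaluated at $y_k$ if $|y_k-\bar y(1)|\le1$, and at $\bar y(1)$ otherwise. These differences are uniformly sub-Gaussian. Define

$$\omega_k=1-k/K,\qquad M_K=\sum_{k\le K}\omega_kw^\top m_k .$$

We show that $\limsup_KM_K/\sqrt K$ is almost surely positive, but is nonpositive when $y_k\to\bar y(1)$.

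**Fluctuations of the noise.** Given $\mathcal F_n$, the variable $K^{-1/2}\sum_{n\le k\le K}\omega_kw^\top m_k$ has mean zero and bounded fourth moment. By Lemma 1, its conditional variance is at least

$$\frac{\sigma^2}{K}\sum_{n\le k\le K}\omega_k^2\,\mathbb E[(w^\top\psi_k)^2\mid\mathcal F_n].$$

The features span $\mathbb R^D$, so some pair has $w^\top\psi(x,a)\neq0$. In every window of $|\mathcal S|$ steps, that pair is visited with conditional probability bounded below. The variance is therefore bounded below for large $K$, by a constant independent of $n$.

Hölder's inequality bounds the mean of the positive part from below. The Paley–Zygmund inequality then shows that the variable exceeds some $\gamma>0$ with conditional probability at least $\gamma$. The reverse Fatou lemma and Lévy's zero-one law give

$$\limsup_KM_K/\sqrt K\ge\gamma\quad\text{almost surely}.\tag{8}$$

Azuma's inequality also gives $M_K=O(\sqrt K\log K)$ almost surely.

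From now on, work on the event $y_k\to\bar y(1)$. Implicit constants may be random.

**The approach is almost one-sided.** By (2), $c^\top H_0(\bar y(1))=-\kappa(1)$. If $\kappa(1)>0$, Lemma 4 gives $z_k>0$ and $\ell_k=0$ eventually. If $\kappa(1)<0$, Lemma 3 applies to $-z$. Since $u_k=\sum_{j\ge k}\eta_jz_j$, in both cases

$$z_k^-=O(\alpha_k\log^2k),\qquad \sum_{k\le K}u_k^-=O(K^{1-\rho}\log^2K)=o(\sqrt K).\tag{9}$$

**The fast error.** Put $e_k=\theta_k-\bar\theta(1)+\alpha_k\hat h_1(S_k,y_k)$ and $v_k=(H_0-H_1)(y_k)$. The field $H_1$ differs from its affine expression by $O(z^-)$. By (4), (9) and the almost sure bound $\xi_k=O(\log k)$,

$$e_{k+1}=e_k+\alpha_k\big[-Be_k-qu_k+\ell_kv_k+m_k+O(\alpha_k\log^2k)\big].\tag{10}$$

Choose a Euclidean norm with $\|\mathrm{Id}-\alpha_kB\|\le1-\gamma\alpha_k$ for large $k$. Write $e=e'+e''$, where $e'$ starts at zero and

$$e'_{k+1}=(\mathrm{Id}-\alpha_kB)e'_k+\alpha_km_k.$$

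The vector $e'_k$ is a sum of martingale differences with deterministic weights. Since $\rho_1<1$, the squared norms of these weights sum to $O(\alpha_k)$. Azuma's inequality gives $e'_k=O(\sqrt{\alpha_k}\log k)$ almost surely. Also,

$$\|e''_{k+1}\|\le(1-\gamma\alpha_k)\|e''_k\|+C\alpha_k(|u_k|+\ell_k+\alpha_k\log^2k).$$

Divide by $\alpha_k$ and sum by parts, using $\alpha_k^{-1}-\alpha_{k-1}^{-1}\to0$. With $W_K=\sum_{k\le K}(|u_k|+\ell_k)$, we obtain

$$\sum_{k\le K}|e_k|=O\big(W_K+K^{1-\rho_1/2}\log K\big).\tag{11}$$

**A weighted identity.** Multiply (10) by $\omega_kw^\top/\alpha_k$ and sum:

$$\sum_{k\le K}\frac{\omega_k}{\alpha_k}w^\top(e_{k+1}-e_k)=\sum_{k\le K}\omega_k(gu_k-z_k)+\sum_{k\le K}\omega_k\ell_kw^\top v_k+M_K+o(\sqrt K).\tag{12}$$

Suppose $W_K=O(K^\vartheta)$ for some $\vartheta\in(1/2,1]$. This certainly holds for $\vartheta=1$. We estimate the three sums in (12).

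For the left side, $\omega_K=0$ and the increments of $\omega_k/\alpha_k$ are $O(k^{\rho_1-1})$. Summation by parts and (11), applied on dyadic intervals, bound it by

$$O\big(K^{\vartheta+\rho_1-1}+K^{\rho_1/2}\log K\big).$$

For the first sum on the right, use $z_k=(u_k-u_{k+1})/\eta_k$. The sum equals $O(1)+\sum_{k\le K}\beta_ku_k$, where

$$\beta_k=\omega_k\big(g-\eta_k^{-1}+\eta_{k-1}^{-1}\big)+\frac1{K\eta_{k-1}}.$$

Definition 1 gives $\gamma\omega_k\le\beta_k\le C$ for large $k\le K$. By (9), this sum is at least $\gamma\sum_{k\le K}\omega_k|u_k|-o(\sqrt K)$.

For the second sum on the right, differentiate $H_p(\bar y(p))=0$ at $p=1$ and multiply by $w^\top$. Since $c^\top\bar\theta'(1)=0$, we find

$$\lim_kw^\top v_k=w^\top H_0(\bar y(1))=-g\bar\lambda'(1).$$

By hypothesis, either this limit is positive or $\ell_k=0$ eventually. In both cases the sum is at least $\gamma\sum_{k\le K}\omega_k\ell_k-O(1)$.

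Since $\omega_k\ge1/2$ for $k\le K/2$, these estimates turn (12) into

$$\gamma W_{\lfloor K/2\rfloor}+M_K\le O(K^{\vartheta+\rho_1-1})+o(\sqrt K).\tag{13}$$

**Conclusion.** As $M_K=O(\sqrt K\log K)$, inequality (13) lets us replace $\vartheta$ by any exponent greater than $\max(1/2,\vartheta+\rho_1-1)$. After finitely many repetitions, $\vartheta+\rho_1-1<1/2$. Then (13) gives $\limsup_KM_K/\sqrt K\le0$. By (8), convergence to $\bar y(1)$ has probability zero.

For $i=0$, exchange the modes, replace $z_k$ by $-z_k$, and take $u_k=\lambda_k-\bar\lambda(0)$ and $w^\top=-c^\top B_0^{-1}$. The limit of $w^\top v_k$ is then $-g_0\bar\lambda'(0)$, and the argument is the same. ∎

## D Proof of Theorem 2

**Motion along the tie.** Since $\Pi(y)v(y)=0$, the field $F(y)=\Pi(y)H_{p'}(y)$ does not depend on $p'$. Its restriction to $c^\perp\times\mathbb R$ is smooth near $\bar y(p)$. It vanishes there and has $\theta$-derivative $J(p)$.

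Put

$$\tilde\theta_n=\Pi(Y_n)\theta_{k_n}=\theta_{k_n}-Z_n\frac{v(Y_n)}{c^\top v(Y_n)}.$$

The ratio $v/(c^\top v)$ is Lipschitz near $\bar y(p)$. On a good block starting there, Lemma 2 therefore gives

$$\tilde\theta_{n+1}=\tilde\theta_n+t_n\big[F(\tilde\theta_n,\Lambda_n)+O(|Z_n|+\nu_{k_n})\big].$$

Choose a Lyapunov norm for $J(p)$. For small $t>0$, the map $\theta\mapsto\theta+tF(\theta,\lambda)$ is a $(1-\gamma t)$-contraction near $\bar y(p)$. Hence every nearby zero $(\theta^\dagger,\lambda^\dagger)\in c^\perp\times\mathbb R$ of $F$ satisfies

$$\|\tilde\theta_{n+1}-\theta^\dagger\|\le(1-\gamma t_n)\|\tilde\theta_n-\theta^\dagger\|+Ct_n\big(|\Lambda_n-\lambda^\dagger|+|Z_n|+\nu_{k_n}\big).\tag{14}$$

**Trapping.** Shrink $U$ so that it lies in $\Theta\times\mathbb R$, and so that (14) and both cases of Lemma 3 apply in it. Start at time $k_0$ within distance $\beta$ of $(\theta^\circ,\bar\lambda(p))$. All subsequent blocks of the local recursion are good with conditional probability at least $1-C/k_0$.

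On this event, up to and including the first block endpoint outside $U$, Lemma 3 gives

$$|Z_n|+|\Lambda_n-\bar\lambda(p)|\le C\beta+o(1)\qquad(k_0\to\infty).$$

Inequality (14), centered at $\bar y(p)$, gives the same bound for $\|\tilde\theta_n-\bar\theta(p)\|$. Intermediate iterates are within $O(t_n)$ of $Y_n$. For small $\beta$ and large $k_0$, there is consequently no exit, and the algorithm agrees with the local recursion forever.

Lemma 3 now gives $z_k\to0$ and convergence of $\lambda_k$. The implicit function theorem supplies a nearby zero $(\theta^\dagger,\lambda_\infty)$ of $F$, and (14) gives convergence to it. The limit lies on the arc by Theorem 1(1). It lies in $\mathcal A$ because $c^\top H_1<0<c^\top H_0$ there. Enlarging $C$ covers small $k_0$.

**Openness.** Differentiate $F(\bar y(p))=0$. If $\bar\lambda'(p)=0$, invertibility of $J(p)$ gives $\bar\theta'(p)=0$. Differentiating $H_p(\bar y(p))=0$ then gives $v(\bar y(p))=0$, contrary to $\kappa(p)<0$. Thus $\bar\lambda'(p)\ne0$. The hypotheses are open in $p$, so the corresponding index values form an open set.

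**Support.** For linear features and any large $k_0$, fix a feasible state-action path that visits every pair twice before $k_0$. On this path, the TD errors have an everywhere positive density. The map from them to $y_{k_0}$ is affine. It is onto, because the features span $\mathbb R^D$ and the perturbation in Appendix B.5 moves $\lambda_{k_0}$ alone. Hence $\mathbb P(y_{k_0}\in U')>0$, and the support assertion follows. ∎

## E Proof of Theorem 3

There is only one region. Put $\Gamma_i(\lambda)=g_i(\bar\lambda(i)-\lambda)$. In mode $i$, we have $cH_i=B_i(\Gamma_i(\lambda)-z)$, with $B_i>0$. The system of Assumption 2 therefore has the unique solution $\bar\theta(p)=0$ and

$$\bar\lambda(p)=\frac{pB_1g_1\bar\lambda(1)+(1-p)B_0g_0\bar\lambda(0)}{pB_1g_1+(1-p)B_0g_0}.$$

Moreover,

$$\kappa(p)=B_1g_1(\bar\lambda(1)-\bar\lambda(p))+B_0g_0(\bar\lambda(p)-\bar\lambda(0)).$$

Both $\kappa$ and $\bar\lambda'$ have the sign of $\bar\lambda(1)-\bar\lambda(0)$ throughout $[0,1]$. Let $\mathcal I$ be the closed interval with endpoints $\bar\lambda(0)$ and $\bar\lambda(1)$.

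**Boundedness.** A good block containing both modes has $|Z_n|\le Ct_n(1+|Y_n|)$. Thus Lemma 2 gives, for all late blocks,

$$
\begin{aligned}
Z_{n+1}&=Z_n+t_n\big[\tilde B_n(\tilde\Gamma_n-Z_n)+o(1)(1+|Y_n|)\big],\\
\Lambda_{n+1}&=\Lambda_n+t'_n\big[Z_n+o(1)(1+|Y_n|)\big].
\end{aligned}\tag{15}
$$

Here $t'_n$ is the sum of $\eta_k$ over the block, so $t'_n=o(t_n)$ and $\sum_nt'_n=\infty$. The number $\tilde B_n$ lies between $B_0$ and $B_1$, and $\tilde\Gamma_n$ lies between $\Gamma_0(\Lambda_n)$ and $\Gamma_1(\Lambda_n)$. In a block of constant mode $i$, they equal $B_i$ and $\Gamma_i(\Lambda_n)$.

Let $d_n$ be the distance from $Z_n$ to the interval with endpoints $\Gamma_0(\Lambda_n)$ and $\Gamma_1(\Lambda_n)$. Convexity of the distance gives

$$d_{n+1}\le(1-\gamma t_n)d_n+o(t_n)(1+|\Lambda_n|+d_n).$$

Fix $\beta>0$ and put $W_n=d_n-\beta(1+|\Lambda_n|)$. Then $W_{n+1}\le(1-\gamma t_n/2)W_n$ for large $n$. As $\beta$ is arbitrary, $d_n=o(1+|\Lambda_n|)$.

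By (15), whenever $\operatorname{dist}(\Lambda_n,\mathcal I)\ge\beta$ and $n$ is large, this distance decreases by at least $\gamma_\beta t'_n$, for some $\gamma_\beta>0$. Otherwise it changes by $o(1)$. Hence $\operatorname{dist}(\lambda_k,\mathcal I)\to0$, and $y_k$ is bounded.

**Freezing.** Suppose $\bar\lambda(1)<\bar\lambda(0)$. Then $\Gamma_1(\Lambda_n)\le o(1)$ and $\Gamma_0(\Lambda_n)\ge-o(1)$. A late block with $|Z_n|\ge\beta$ has constant mode, and (15) decreases $|Z_n|$ by at least $\gamma\beta t_n$. Thus $z_k\to0$.

If $\lambda_k$ did not converge, it would cross some fixed nondegenerate compact interval in the interior of $\mathcal I$ infinitely often. During every late stay in that interval, both cases of Lemma 3 apply. The total variation of $\lambda$ during such a stay is then $o(1)$, a contradiction.

Hence $\mathbb P(E)=1$. Theorem 1 gives the rate and the density, and Theorem 2 gives the support.

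**Oscillation.** Suppose $\bar\lambda(0)<\bar\lambda(1)$. Theorem 1 gives $\mathbb P(E)=0$. We show that, almost surely, $\limsup_k\lambda_k<\bar\lambda(1)$ implies $E$.

On the former event, $\Gamma_1(\Lambda_n)\ge2\beta$ eventually, for some $\beta>0$. Let $C_0$ be as in Appendix B.3, and suppose $Z_n>C_0t_n$ for a sufficiently large $n$. That block is in mode 1. If $Z_n\le\beta$, then $Z_{n+1}\ge Z_n+\gamma t_n$. Otherwise $Z_{n+1}\ge\beta-o(1)$. In either case $Z_{n+1}>C_0t_{n+1}$.

By induction, the run stays in mode 1 and $\liminf_kz_k\ge\beta$. This forces $\lambda_k\to\infty$, contrary to boundedness. Therefore $z_k^+=O(\alpha_k\log^2k)$.

It follows that $\sum_k\eta_kz_k^+<\infty$, so the bounded sequence $\lambda_k$ converges. If its limit exceeds $\bar\lambda(0)$, the symmetric argument gives $z_k^-\to0$. If its limit equals $\bar\lambda(0)$, then $\Gamma_0(\Lambda_n)\to0$, and (15) again gives $z_k^-\to0$. In both cases $E$ occurs.

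Thus $\limsup_k\lambda_k=\bar\lambda(1)$ almost surely. The lower limit is treated symmetrically. ∎

## F Proof of Proposition 1

**Part 1.** If $D=2|\mathcal S|$, then $H_p=0$ is equivalent to $\delta=0$, for every $p$. In general, $\bar y(p)$ solves a $D\times D$ system on $c^\perp\times\mathbb R$ whose entries are affine in $p$. By Cramer's rule, $\kappa$ is a ratio of polynomials of degree at most $D$.

**Part 2.** The map $r\mapsto\delta(\bar y(p))$ is linear and takes values in $\ker(\Psi^\top\Xi_p)$. It is onto this kernel, because for $r$ in the kernel the unique solution is $\bar y(p)=0$, with $\delta=r$. Since

$$\kappa(p)=\big((\Xi_1-\Xi_0)\Psi c\big)^\top\delta(\bar y(p)),$$

the linear functional $r\mapsto\kappa(p)$ vanishes identically exactly when (3) holds.

For full-rank $\Psi$, condition (3) says that certain minors, polynomial in $\Psi$, vanish. It suffices to find one matrix violating it. Put

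$$\mathbf e=\mathbf 1_{(s,1)}-\mathbf 1_{(s,0)},\qquad \mathbf e'=\Xi_p^{-1}(\Xi_1-\Xi_0)\mathbf e.$$

As $\epsilon<1$, the ratio $\mu_1/\mu_0$ takes different values at $(s,0)$ and $(s,1)$. Hence $\mathbf e'$ is not a multiple of $\mathbf e$. Choose $\Psi$ with orthonormal columns whose span contains $\mathbf e$ but not $\mathbf e'$. Then $\Psi c=\Psi\Psi^\top\mathbf e=\mathbf e$, and (3) fails.

**Part 3.** By the rank condition, there is a vector $\delta_0$ with

$$\Psi^\top\Xi_1\delta_0=-(1-p)c,\qquad \Psi^\top\Xi_0\delta_0=pc.$$

Take $r=r^\circ+t\delta_0$ with any $t>0$. Then $\bar y(p)=y^\circ$ and $v(y^\circ)=-tc$, so $\kappa(p)=-t|c|^2<0$. The map $\Pi(y^\circ)$ is the orthogonal projection onto $c^\perp$. Therefore $\theta^\top J(p)\theta=-\theta^\top B_p\theta<0$ on $c^\perp\setminus\{0\}$, and $J(p)$ is Hurwitz. All hypotheses of Theorem 2 persist under small changes of $r$. ∎
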